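# Exponentially Many Null Steps in the Proximal Bundle Method for Nonsmooth DC Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal bundle method PBDC of Joki, Bagirov, Karmitsa and Mäkelä minimizes a difference of convex (DC) functions by keeping a cutting plane model of each component. Its main iteration is known to be finite. In this paper, we determine how many null steps it can contain. Let $\kappa$ be the Lipschitz constant of the components divided by the effective tolerance of the main iteration. For fixed descent, decrease and increase parameters, every dimension $n\ge2$ and all sufficiently large $\kappa$, the worst case lies between $(c_1\kappa)^{n/2}$ and $(c_2\kappa)^{n/2}$, with constants independent of $n$. It is therefore exponential in $n$ even at a fixed accuracy. If both bundles are limited, the first is at least as large as the second, and the oldest cuts are overwritten, then the method can cycle forever at a noncritical point of $\mathbb R^3$ despite subgradient aggregation. A modified bundle update gives $O(\kappa^2\log\kappa)$ null steps in every dimension with bundles of fixed size.

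**Keywords:** Nonsmooth optimization, DC functions, Proximal bundle methods, Worst-case complexity, Subgradient aggregation

## 1 Introduction

We study the cost of a bundle method for the problem

$$\text{minimize } f(x)=f_1(x)-f_2(x)\quad\text{subject to } x\in\mathbb R^n, \tag{1}$$

where $f_1$ and $f_2$ are convex. The method is PBDC, introduced by Joki, Bagirov, Karmitsa and Mäkelä [5] (see also [6]). It replaces each component by a cutting plane model and globally minimizes the difference of the two models plus a proximal term. When the trial point fails the descent test, the method usually makes a *null step*, which adds a cut of $f_1$ and possibly a cut of $f_2$. The same model underlies the double bundle method [7].

For convex objectives, the number of consecutive null steps is bounded by a polynomial in the inverse accuracy, independently of the dimension [2, 10]. It is enough to store the newest cut and one aggregate cut [9]. In contrast, the unstabilized cutting plane method can take exponentially many steps, as Nemirovski's example shows [4, Example XV.1.1.2]. DC bundle methods that linearize $f_2$ only at the current iteration point [8, 12] make their null steps on a fixed convex function, so they are close to the convex case.

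In PBDC, the model of $f_2$ may change at every null step. Finite termination is proved in [5] by compactness, which gives no bound. The implementation described there also limits the first bundle and uses aggregation, and this variant is not covered by the proof. We therefore ask whether the dimension-free behavior of proximal bundle methods, and their tolerance of small bundles, survive the addition of a second bundle.

We show that both are lost. Let $L$ be the Lipschitz constant of the components and $\delta$ the criticality tolerance. For every $n\ge2$, every choice of the parameters and $L/\delta$ above an absolute constant, we construct a problem on which PBDC starts with at least

$$(cL/\delta)^{n/2}$$

null steps, where $c>0$ is absolute. The second bundle may be unlimited or have only two elements. We also prove a matching upper bound in terms of the ratio $\kappa$ of $L$ to the effective tolerance, defined in (5). For fixed parameters, $\kappa$ is of order $L/\delta$ in our examples. The same construction makes the limited-memory variant cycle at a noncritical point for $n\ge3$, if the oldest cuts are overwritten, the first bundle is at least as large as the second, and $L/\delta$ is large enough. Both defects disappear if cuts of $f_2$ are admitted only occasionally and each has its own aggregate.

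The lower bound and the cycling examples are the main contribution. The upper bounds adapt known arguments. The closest quantitative DC result known to us is due to Pirani [13], who obtains a packing bound with exponent at most $n/2$ for a global cutting plane method with a smooth first component. That exponent is shown to be sharp for uniform approximation, but no lower bound along the path of an algorithm is claimed. We are not aware of earlier complexity bounds for PBDC.

Section 2 collects the tools, and Section 3 recalls the method. The upper bounds are proved in Section 4. Section 5 builds problems on which PBDC follows a prescribed path, Section 6 derives the lower bounds, and Section 7 concludes.

## 2 Preliminaries

The norm is Euclidean. The *slope* of an affine function $\ell$ is $\nabla\ell$. A *cut* of $f_i$ at $y$ is the affine function $f_i(y)+\xi_i(y)^T(\cdot-y)$, where $\xi_i(y)\in\partial f_i(y)$. The $\varepsilon$-subdifferential is

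$$\partial_\varepsilon f_i(x)=\{\xi \mid f_i(y)\ge f_i(x)+\xi^T(y-x)-\varepsilon\ \text{ for all } y\}.$$

PBDC seeks a point $x$ that is approximately critical, in the sense that

$$\|\xi_1-\xi_2\|\le\delta\quad\text{for some }\xi_1\in\partial_\varepsilon f_1(x),\ \xi_2\in\partial_\varepsilon f_2(x). \tag{2}$$

A set is *$\eta$-separated* if its points have mutual distances at least $\eta$. By comparison of volumes, an $\eta$-separated subset of a ball of radius $\varrho$ in $\mathbb R^\nu$ has at most $(1+2\varrho/\eta)^\nu$ points. A maximal such subset has at least $(\varrho/\eta)^\nu$ points. We also need the standard estimate for spherical caps.

THEOREM 2.1. [1, Lemma 2.2] *If $v$ is uniformly distributed on the unit sphere of $\mathbb R^\nu$, $\|u\|\le1$ and $0<\tau<1$, then $u^Tv\ge\tau$ has probability at most $\exp(-\nu\tau^2/2)$.*

Throughout the paper, $x_0$ is the starting point and we assume the following.

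- **A1** The set $\{x\mid f(x)\le f(x_0)\}$ is compact.
- **A2** The functions $f_1$ and $f_2$ are convex and $L$-Lipschitz on $\mathbb R^n$, and the method is given estimates $L_1,L_2\ge L$.

## 3 Cutting plane model and main iteration

Let $x$ be the current iteration point. The bundle $\mathcal B_i$ is a finite set of cuts of $f_i$, or convex combinations of such cuts. It always contains the *center cut*, that is, the cut at $x$. The *linearization error* of $\ell\in\mathcal B_i$ is $f_i(x)-\ell(x)$. We put $\hat f_i=\max_{\ell\in\mathcal B_i}\ell$ and $\hat f=\hat f_1-\hat f_2$. The search direction $d$ is a global solution of

$$\min_{d\in\mathbb R^n}\ \hat f(x+d)+\frac1{2t}\|d\|^2. \tag{3}$$

We write $y=x+d$ and $\Delta=\hat f(y)-f(x)$.

Choose $b\in\mathcal B_2$ with $b(y)=\hat f_2(y)$ and call it the *winner*. Then $d$ also solves the convex problem obtained from (3) by replacing $\hat f_2$ with $b$. Hence $\zeta=\nabla b-d/t$ belongs to $\partial\hat f_1(y)$. The *aggregate cut* $\bar\ell=\hat f_1(y)+\zeta^T(\cdot-y)$ is a convex combination of elements of $\mathcal B_1$. For all $d'$ it satisfies

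$$(\bar\ell-b)(x+d')+\frac{\|d'\|^2}{2t}=\hat f(y)+\frac{\|d\|^2}{2t}+\frac{\|d'-d\|^2}{2t}. \tag{4}$$

The parameters of the method are $\delta,\varepsilon>0$, the descent parameter $m\in(0,1)$, the decrease parameter $r\in(0,1)$ and the increase parameter $R>1$. Let $\varepsilon_1=\varepsilon/(2\max\{L_1,L_2,1/2\})$. PBDC starts with only the center cuts at $x_0$ and repeats the following procedure, which is Algorithm 4.1 of [5] in our notation.

ALGORITHM 3.1. Main iteration

**Step 0.** Stop if $\|\xi_1(x)-\xi_2(x)\|<\delta$.

**Step 1.** Let $G$ be the largest norm of a slope in $\mathcal B_2$. Put
$$t_{\min}=\frac{r\varepsilon_1}{2(\|\xi_1(x)\|+G)},\qquad \theta=r\,t_{\min}\delta,\qquad t_{\max}=R\,t_{\min},$$
and choose $t\in[t_{\min},t_{\max}]$.

**Step 2.** Solve (3). If $\|d\|\ge\theta$, go to Step 4.

**Step 3.** Delete all bundle elements whose linearization error exceeds $\varepsilon$. Stop if the convex hulls of the slopes in $\mathcal B_1$ and in $\mathcal B_2$ are at distance less than $\delta$. Otherwise replace $t_{\max}$ by $(1-r)t_{\max}+rt_{\min}$, choose $t\in[t_{\min},t_{\max}]$ and go to Step 2.

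**Step 4.** If $f(y)-f(x)\le m\Delta$, exit with $y$ as the next iteration point.

**Step 5.** (a) If $f(y)>f(x_0)$ and $\|d\|>\varepsilon_1$, replace $t$ by $(1-r)t+rt_{\min}$ and go to Step 2. (b) Otherwise add the cut of $f_1$ at $y$ to $\mathcal B_1$. If $\hat f_2(y)\le f_2(x)$, also add the cut of $f_2$ at $y$ to $\mathcal B_2$.

**Step 6.** Replace $G$ by $\max\{G,\|\xi_2(y)\|\}$, recompute $t_{\min}$ and $\theta$, and go to Step 2.

The value of $t$ may be chosen by any deterministic rule based on the information gathered so far. A *null step* is an execution of Step 5(b). The visits to Step 3 divide a main iteration into *phases*.

We consider three storage rules for Step 5(b).

- **Full rule.** Nothing is dropped from $\mathcal B_1$. The bundle $\mathcal B_2$ is either unlimited or has a size limit of at least two. When it is full, the new cut replaces any element other than the center cut. This is the method analyzed in [5].
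- **Oldest-first rule.** Besides the center cut, $\mathcal B_i$ holds the $M_i$ most recently added cuts of $f_i$. The bundle $\mathcal B_1$ also holds the latest aggregate cut. This is the aggregation scheme of [5, Section 6.2], with the order of overwriting specified.
- **Paired rule.** The bundle $\mathcal B_2$ is treated as in the full rule. For every $b\in\mathcal B_2$ that has won a null step in the current phase, $\mathcal B_1$ keeps the aggregate cut and the new cut of $f_1$ from the latest such step. Apart from these and the center cut, all elements may be dropped. Thus $2|\mathcal B_2|+1$ elements suffice.

Let $\theta_*$ be the infimum of $\theta$ during the main iteration, and let $\omega\theta_*$ be its initial value. Let $t_1$ be the initial value of $t_{\max}$. Since $d/t=\nabla b-\zeta$, the test in Step 2 amounts to a tolerance on a difference of slopes. We call $\theta_*/t_1$ the *effective tolerance* and define

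$$\kappa=\frac{L\,t_1}{\theta_*}=\frac{\omega R}{r}\cdot\frac L\delta. \tag{5}$$

If Step 0 is passed, then $\delta\le\|\xi_1(x)\|+G\le2L$ throughout the main iteration. Thus $1\le\omega\le2L/\delta$.

The next lemma holds under all three rules. It is essentially contained in Lemmas 3.2, 5.2 and 5.4 of [5].

LEMMA 3.2. *Every solution of (3) has the following properties.*

*(i) $\Delta\le-\|d\|^2/(2t)$, $\|d\|\le2Lt$ and $|\Delta|\le4L^2t$.*

*(ii) If $\|d\|>\varepsilon_1$, then $t_{\min}<rt$.*

*(iii) At a null step, $f_1(y)-\hat f_1(y)>(1-m)|\Delta|$.*

*Proof.* (i) The first inequality follows by comparison with $d=0$, because $\hat f(x)=f(x)$. The second follows from $d=t(\nabla b-\zeta)$. The third follows because $\hat f$ is $2L$-Lipschitz.

(ii) The center cut of $f_1$ gives $\Delta\ge-(\|\xi_1(x)\|+G)\|d\|$. Together with (i), this yields $\|d\|\le2t(\|\xi_1(x)\|+G)=r\varepsilon_1t/t_{\min}$.

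(iii) Since $\hat f_2\le f_2$ and the descent test fails, $f_1(y)-\hat f_1(y)\ge f(y)-\hat f(y)>m\Delta-\Delta$. □

## 4 Upper bounds

We first show that the phases can be summed. Let $t_p$ be the value of $t_{\max}$ in phase $p$, and put $\kappa_p=Lt_p/\theta_*$.

LEMMA 4.1. *Under each of the three rules, Steps 3 and 5(a) are executed finitely many times in a main iteration. Moreover, for every $s\ge1$,*
$$\sum_p\kappa_p^s\le\frac{5\,\kappa^s}{4r(1-r)}.$$

*Proof.* Put $q=1-r+r^2<1$. If Step 3 deletes nothing, the method stops, because $\|\nabla b-\zeta\|=\|d\|/t<\theta/t_{\min}<\delta$.

Suppose that a phase $p\ge2$ is followed by another phase. Then something is deleted at its end, although all linearization errors were at most $\varepsilon$ at its beginning. Convex combinations preserve this bound, and a cut made with $\|d\|\le\varepsilon_1$ has error at most $2L\varepsilon_1\le\varepsilon$. Hence some direction in phase $p$ has $\|d\|>\varepsilon_1$.

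As $t_{\min}$ never increases, Lemma 3.2(ii) gives $t_{\min}<rt_p$ at the end of the phase. Therefore $t_{p+1}\le qt_p$. Since also $t_2\le t_1$, the sum is at most $\kappa^s(1+1/(1-q))$. The stated bound follows from $1-q=r(1-r)\le1/4$.

By Lemma 3.2(ii), each execution of Step 5(a) multiplies $t$ by at most $q$. Both $t$ and $t_p$ are at least $\theta_*/(r\delta)>0$, which proves the finiteness claims. □

The next proof uses the classical device of packing the sums of points and their subgradients, as in the work of Minty [11] and Dudley [3].

THEOREM 4.2. *Let $n\ge2$. Under the full rule, the number of null steps in a main iteration is at most*
$$\frac{5}{2r(1-r)}\left(\frac{32\,\kappa}{1-m}\right)^{n/2}.$$

*Proof.* Consider the null steps of phase $p$ whose directions satisfy $\varrho\le\|d_k\|<2\varrho$, and write $\xi_k=\xi_1(x+d_k)$. If $j<k$, then the cut made at step $j$ belongs to the model $\hat f_1$ used at step $k$. The subgradient inequality and Lemma 3.2 give

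$$(\xi_k-\xi_j)^T(d_k-d_j)\ge f_1(x+d_k)-\hat f_1(x+d_k)>\frac{(1-m)\varrho^2}{2t_p}.$$

The points $d_k/\varrho+\xi_k/L$ lie in a ball of radius $3$. Since $\|u+v\|^2\ge4u^Tv$, they are $\eta$-separated with $\eta^2=2(1-m)\varrho/(Lt_p)$. If there is at least one such step, then $\varrho\le2Lt_p$, and so $\eta\le2$. The number of these steps is thus at most

$$(1+6/\eta)^n\le(8/\eta)^n=\left(\frac{32Lt_p}{(1-m)\varrho}\right)^{n/2}.$$

Summing over $\varrho=\theta_*,2\theta_*,4\theta_*,\dots$ shows that phase $p$ has at most $2(32\kappa_p/(1-m))^{n/2}$ null steps. Lemma 4.1 completes the proof. □

The second bound shows that any dependence on the dimension must come from new cuts of $f_2$. Its proof applies the null step estimate for convex functions [10] to each winner separately.

THEOREM 4.3. *Assume the full or the paired rule, and allow any insertions into $\mathcal B_2$ to be skipped. Put*
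$$\Gamma=\frac{25\,\kappa^2}{r(1-r)(1-m)^2}.$$

*(i) Each element of $\mathcal B_2$ wins at most $\Gamma$ null steps of a main iteration during its stay in the bundle.*

*(ii) Suppose that $\mathcal B_2$ initially has $J$ elements and that insertions into it are allowed only at the null steps numbered $1,2,4,8,\dots$. Then the main iteration terminates after at most $2\Gamma(J+2+\log_2\Gamma)$ null steps.*

*Proof.* (i) Fix $b\in\mathcal B_2$ and a phase $p$. At a null step won by $b$, put

$$u=-\Delta-\frac{\|d\|^2}{2t}+\frac{\theta_*^2}{2t_p}.$$

Lemma 3.2(i) and $\|d\|\ge\theta_*$ give $\theta_*^2/(2t_p)\le u\le|\Delta|\le4L^2t$. Let $\ell$ be the new cut of $f_1$. By Lemma 3.2(iii),

$$(\ell-\bar\ell)(x+d')\ge(1-m)u-2L\|d'-d\|\quad\text{for all }d'.$$

Let $u',d',t'$ belong to the next null step of the phase won by $b$. Then $t'\le t$, and under either rule the model of $f_1$ is at least $\max\{\ell,\bar\ell\}$. With $s=\|d'-d\|$, the identity (4) gives

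$$u-u'\ge\frac{s^2}{2t}+\max\{0,(1-m)u-2Ls\}.$$

Since $u\le4L^2t$, the right-hand side is smallest at $s=(1-m)u/(2L)$. Hence $u'\le u-\beta u^2$, where $\beta=(1-m)^2/(8L^2t_p)$, and so $1/u'\ge1/u+\beta$.

As $1/u$ never exceeds $2t_p/\theta_*^2$, the cut $b$ wins at most $1+16\kappa_p^2/(1-m)^2$ null steps in this phase. If the phase contains a null step, then $\theta_*\le2Lt_p$, that is, $1\le4\kappa_p^2$. The count is therefore at most $20\kappa_p^2/(1-m)^2$. We sum over the phases by Lemma 4.1, whose proof is unaffected by skipped insertions.

(ii) If $N$ null steps have been made, then (i) gives $N\le\Gamma(J+1+\log_2N)$. The bound follows from $\log_2N\le\log_2(2\Gamma)+N/(2\Gamma)$. Termination then follows from Lemma 4.1. □

## 5 Problems with prescribed trial points

In this section we build problems on which the null steps make no progress in (3). Each null step raises $\hat f_1$ at a point where the latest cut of $f_2$ lies above it. The same step delivers a new cut of $f_2$, which produces the same optimal value somewhere else.

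DEFINITION 5.1. A *chain* of length $N\le\infty$ and slope $S\ge1$ consists of points $z_0=0,z_1,z_2,\dots$ in the closed unit ball and affine functions $a_0,a_1,\dots$ with $\|\nabla a_k\|\le S$, both indexed up to $N$, together with indices $0\le\pi(k)<k$ for $1\le k<N$. The *gaps* $g(j,k)=a_k(z_k)-a_j(z_k)$ must satisfy

- **C1** $g(j,k)\ge1$ whenever $z_j\ne z_k$;
- **C2** $g(k,k+1)=g(\pi(k),k+1)=1$ for $1\le k<N$.

A chain must also be of one of two types. It is *open* if $1\le N<\infty$ and all its points are distinct. It is *closed* with period $T\ge3$ if $N=\infty$, $\pi\equiv0$, the points $z_0,\dots,z_T$ are distinct, and $(z_{k+T},a_{k+T})=(z_k,a_k)$ for $k\ge1$.

A chain is *one-sided* if some unit vector $e$ satisfies $e^Tz_k\ge1/2$ for all $k\ge1$. The *lift* of a chain lies in one dimension more. Its points are $0$ and $(z_k,1)/\sqrt2$ for $k\ge1$, and its functions are $(z,s)\mapsto a_k(\sqrt2z)$. The lift has the same gaps and slope $\sqrt2S$. It is one-sided, with $e$ the last coordinate vector.

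Fix a one-sided chain and define

$$A_k(z)=8\big(a_k(z)-a_0(0)-4S\,e^Tz\big).$$

Then $24S\le\|\nabla A_k\|\le40S$ and $A_0(0)=0$. For $k\ge1$, condition **C1** gives $a_k(0)\le a_0(0)$, and hence

$$A_k(z_k)\le8(S-2S)<0. \tag{6}$$

For $1\le k<N$ we put

$$\mu_k=2+z_{k+1}^Tz_k-\tfrac12\|z_{k+1}\|^2\in\left[\tfrac12,\tfrac52\right],\qquad \lambda_k=\frac{\mu_k}{8\,g(\pi(k),k)}\in\left(0,\tfrac5{16}\right],$$

$$\bar A_k=(1-\lambda_k)A_k+\lambda_kA_{\pi(k)},\qquad b_k(z)=\bar A_k(z)+z_{k+1}^T(z-z_k)+\mu_k.$$

These definitions give the identity

$$\bar A_k(z)-b_k(z)+\tfrac12\|z\|^2=\tfrac12\|z-z_{k+1}\|^2-2. \tag{7}$$

We also put $b_0(z)=A_0(z)+z_1^Tz$ and, for an open chain, $b_N(z)=A_N(z)+z_N^T(z-z_N)$. Finally, with a constant $H\ge2$, let

$$\phi_1(z)=\max_kA_k(z)+18S\max\{0,\|z\|-H\},\qquad \phi_2(z)=\max_kb_k(z).$$

For a closed chain, $A_k$ and $b_k$ are periodic in $k\ge1$. Both maxima are thus always over finitely many functions.

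LEMMA 5.2. *The functions $\phi_1$ and $\phi_2$ are convex and $58S$-Lipschitz, and $\phi_1-\phi_2$ is coercive. Near $z_k$ we have $\phi_1=A_k$ and $\phi_2=b_k$. Moreover, $\phi_1(z_k)=\phi_2(z_k)$.*

*Proof.* Convexity and the Lipschitz bound are immediate. Since $\|\nabla A_j-\nabla b_k\|\le16S+1\le17S$ for all $j$ and $k$, the function $\max_kA_k-\max_kb_k$ is $17S$-Lipschitz. The last term of $\phi_1$ therefore makes the difference coercive.

The claim that $\phi_1=A_k$ near $z_k$ follows from **C1**. For $1\le k<N$, the choice of $\lambda_k$ gives $b_k(z_k)=A_k(z_k)$. If $z_j\ne z_k$, then **C1** gives

$$b_k(z_j)\le A_j(z_j)-8(1-\lambda_k)+2+\tfrac52\le A_j(z_j)-1.$$

Both relations hold for $b_0$ and $b_N$ directly from their definitions and **C1**. Thus $b_j$ is the only function attaining the maximum in $\phi_2(z_j)$, and this maximum equals $A_j(z_j)$. □

LEMMA 5.3. *Suppose that $\mathbb R^n$ contains a one-sided chain of length $N$ and slope $S$, and let $L\ge120S\delta$. Assume either that the chain is open and the full rule is used, or that it is closed with period $T$ and the oldest-first rule is used with $1\le M_2\le M_1<T$.*

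*Then, for any values of the other parameters, there is a problem satisfying **A1** and **A2** on which PBDC, started at $x_0=0$, begins with $N$ consecutive null steps. The first main iteration has $\omega\le2$. If the chain is a lift, the problem can be chosen so that $x_0$ violates (2).*

*Proof.* For $\varrho>0$, let $f_i(x)=2\delta\varrho\,\phi_i(x/\varrho)$. By Lemma 5.2, assumptions **A1** and **A2** hold. The values $f_i(0)=0$ and the gradients $\nabla f_i(0)=2\delta\nabla\phi_i(0)$ do not depend on $\varrho$ or $H$. Neither, then, does the value $t$ chosen in Step 1, and we may set $\varrho=2t\delta$.

Step 0 is passed, because the two gradients differ by $2\delta z_1$ and $\|z_1\|\ge1/2$. The bounds on the slopes give $\omega\le(80S+1)/(48S-1)<2$.

Substitute $d=\varrho z$ in (3) and divide by $\varrho^2/t$. The problem becomes the corresponding one for $\phi_1$ and $\phi_2$ with proximity parameter $1$, and we describe the bundles in these coordinates. We prove by induction that the $k$th trial point is $z_k$ and that it produces a null step adding both $A_k$ and $b_k$.

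*The next trial point.* Initially the objective is $-z_1^Tz+\frac12\|z\|^2$. Its minimizer is $z_1$, and the aggregate cut is $A_0$.

Suppose that $k$ null steps have been made, where $1\le k<N$. Let $F$ be the current model of $\phi_1$. We must minimize

$$P_j(z)=F(z)-b_j(z)+\tfrac12\|z\|^2$$

over $z$ and $b_j\in\mathcal B_2$. Since $F\ge A_0$, we have $P_0\ge-1/2$. If $j\ge1$ and $b_j\in\mathcal B_2$, then under either assumption $\mathcal B_1$ contains $A_j$ and $A_{\pi(j)}$. Hence $F\ge\bar A_j$, and (7) gives $P_j\ge-2$. By (7) and **C2**, equality holds exactly when

$$z=z_{j+1}\quad\text{and}\quad F(z_{j+1})=\bar A_j(z_{j+1})=A_{j+1}(z_{j+1})-8. \tag{8}$$

For $j<k$ this is impossible, because $A_{j+1}\in\mathcal B_1$.

The newest cut $b_k$ belongs to $\mathcal B_2$. Moreover, every element of $\mathcal B_1$ is a convex combination of functions $A_l$ with $z_l\ne z_{k+1}$. This is clear for an open chain. For a closed chain it holds because $M_1<T$, $T\ge3$, and the stored aggregate is a convex combination of $A_{k-1}$ and $A_0$. By **C1**, we get $F(z_{k+1})\le A_{k+1}(z_{k+1})-8$, so (8) holds for $j=k$. Thus $z_{k+1}$ is the unique global solution, the winner is $b_k$, and the new aggregate cut is $\bar A_k$.

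*The tests.* Let $0\le k<N$ and $y=\varrho z_{k+1}$. We have $\|d\|\ge t\delta>\theta$, so Step 3 is not entered. By Lemma 5.2, $f(y)=0=f(x_0)$, whereas $\Delta<0$. Hence the descent test fails and Step 5(a) does not apply. By (6), $\hat f_2(y)\le f_2(y)<0=f_2(0)$, so both cuts are added. They are $A_{k+1}$ and $b_{k+1}$ by Lemma 5.2. The value of $t$ is unchanged, which completes the induction.

*Noncriticality.* For a lift, $e^T\nabla A_k=-32S$ and $e^T\nabla b_k=-32S+1/\sqrt2$ for all $k$. Consequently, for $|s|\le H\varrho$,

$$f_1(se)=-64S\delta s,\qquad f_2(se)=(-64S+\sqrt2)\,\delta s.$$

Let $\xi_i\in\partial_\varepsilon f_i(0)$. The defining inequalities, at $H\varrho e$ for $f_1$ and at $-H\varrho e$ for $f_2$, give

$$e^T(\xi_2-\xi_1)\ge\sqrt2\,\delta-\frac{2\varepsilon}{H\varrho}.$$

This exceeds $\delta$ when $H$ is large enough. □

REMARK 5.4. During these $N$ steps, both components are differentiable at every evaluated point and (3) has a unique solution. The behavior therefore does not depend on a choice of subgradients or on the breaking of ties.

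## 6 Lower bounds

### 6.1 Unlimited first bundle

We obtain a long open chain from a packing of equal balls in which every ball from the third on touches its predecessor and one more earlier ball. The first ingredient is a long self-avoiding path. A grid path is enough for fixed $n$, and the rest of the next proof makes the constant independent of the dimension.

LEMMA 6.1. *There is an absolute constant $c_0\in(0,1/2]$ with the following property. For every $\nu\ge1$ and $M\ge2/c_0$, there are $Q\ge(c_0M)^\nu$ points $w_0=0,w_1,\dots,w_{Q-1}$ in $\mathbb R^\nu$, of norm at most $M$, such that $\|w_{i+1}-w_i\|=1$ and, for $i\ne j$,*

$$\|w_i-w_j\|^2\ge\begin{cases}1,& i-j\text{ odd},\\ 4/3,& i-j\text{ even}.\end{cases}$$

*Proof.* Let $\nu_0\ge400$ be an absolute constant fixed below, and put $c_0=\min\{1/1600,\nu_0^{-1/2}\}$. For $\nu<\nu_0$, take a Hamiltonian path of the grid $\{0,\dots,\lfloor M/\sqrt\nu\rfloor\}^\nu$ starting at $0$. Distinct vertices of equal parity have squared distance at least $2$, so this path has the required properties. From now on, let $\nu\ge\nu_0$.

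*A guiding sequence.* Split the coordinates into $400$ blocks of dimensions $1\le\nu_l\le\nu/400+1$. In block $l$, take a maximal $40$-separated subset $V_l$ of the ball of radius $M/40$ about $0$, with $0\in V_l$. The open balls of radius $40$ about its points cover that ball. Hence joining points at distance at most $80$ gives a connected graph. Fix a spanning tree of this graph, rooted at $0$.

The product $V=\prod_lV_l$ has at least $(M/1600)^\nu$ points, all of norm at most $M/2$. Join two points of $V$ if they differ in only one block and form a tree edge there. A depth-first traversal from $0$ visits all of $V$ and uses each edge at most twice. Divide every traversed edge into $1600$ equal steps. This gives a sequence $s_0=0,s_1,\dots,s_{Q-1}$ with

$$Q\ge(M/1600)^\nu,\qquad \|s_i\|\le M/2,\qquad\|s_{i+1}-s_i\|\le1/20.$$

Consider any closed ball of radius $15$, and an edge that meets it and changes block $l$. The other blocks of this edge are determined by the ball, since the sets $V_{l'}$ are $40$-separated. In block $l$, the edge is determined by its child endpoint. That endpoint lies within distance $95$ of the corresponding block of the center, which leaves at most $6^{\nu_l}$ possibilities. The ball therefore contains $s_j$ for at most

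$$K_\nu=2\cdot1601\cdot400\cdot6^{\nu/400+1}$$

indices $j$. As $(\ln6)/400<1/72$, we can fix $\nu_0$ so that $K_\nu<\exp((\nu-1)/72)$ for all $\nu\ge\nu_0$.

*The path.* We construct the points $w_i$ successively, with unit steps, so that $\|w_i-s_i\|\le6$ and $\|w_i-w_j\|^2\ge4/3$ for $j\le i-2$.

Given $w_0,\dots,w_i$, let $h$ be the unit vector from $w_i$ towards $s_i$, or any unit vector if these points coincide. For $j<i$, write $w_j-w_i=D_jh_j$, where $D_j\ge1$ and $\|h_j\|=1$. If $D_j\le3$, then $\|s_j-s_i\|\le15$, so there are at most $K_\nu$ such indices. By Theorem 2.1 in the subspace $h^\perp$, some unit vector $v\perp h$ satisfies $v^Th_j\le1/6$ for all of them. Put

$$w_{i+1}=w_i+\tfrac16h+\tfrac{\sqrt{35}}6v.$$

This is a unit step. If $D_j\le3$, then $\|w_{i+1}-w_j\|^2\ge D_j^2-\frac23D_j+1\ge\frac43$. If $D_j>3$, the distance exceeds $2$.

With $D=\|w_i-s_i\|\le6$, we also have $\|w_{i+1}-s_i\|^2=D^2-D/3+1\le35$. Hence $\|w_{i+1}-s_{i+1}\|\le\sqrt{35}+1/20<6$, and the construction continues. Finally, $\|w_i\|\le M/2+6\le M$. □

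LEMMA 6.2. *For every $n\ge2$ and every integer $M\ge2/c_0$, the space $\mathbb R^n$ contains an open one-sided chain of slope $11M^2$ and length at least $(c_0M)^n$.*

*Proof.* Take the path of Lemma 6.1 with $\nu=n-1$. We fold a piece of the triangular lattice along it by putting

$$p(i,s)=\left(\tfrac{\sqrt3}2w_i,\ \tfrac s2\right),\qquad 0\le i<Q,\quad 0\le s\le2M-1,\quad s\equiv i\pmod2.$$

By Lemma 6.1, these $QM$ points are $1$-separated. The point $p(i,s)$ is at distance exactly $1$ from each of $p(i,s\pm2)$ and $p(i\pm1,s\pm1)$ that exists.

List the points of the columns $i=0$ and $i=1$ together, by increasing $s$. Then list the columns $2,3,\dots$ in turn, the even ones by decreasing $s$ and the odd ones by increasing $s$. Call the resulting sequence $p_0=0,p_1,\dots,p_N$, where $N=QM-1\ge(c_0M)^n$.

For $1\le k<N$, the point $p_{k+1}$ is at distance $1$ from $p_k$ and from some $p_{\pi(k)}$ with $\pi(k)<k$. Indeed, in the first two columns we can take $\pi(k)=k-1$. The first point of any later column is at distance $1$ from the last two points of the preceding column. Every other point is at distance $1$ from its predecessor and from a point of the preceding column.

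Let $e$ be the last coordinate vector. Define $z_0=0$ and

$$z_k=\frac{p_k+2Me}{4M}\quad(k\ge1),\qquad a_k(z)=2p_k^T(4Mz-2Me)-\|p_k\|^2\quad(k\ge0).$$

For $k\ge1$ we have $\|z_k\|\le1$, $e^Tz_k\ge1/2$ and $g(j,k)=\|p_k-p_j\|^2$. For $j\ge1$ we have $g(j,0)=4Me^Tp_j+\|p_j\|^2\ge1$. This proves **C1** and **C2**. Finally, $\|p_k\|^2\le\frac74M^2$ gives $\|\nabla a_k\|=8M\|p_k\|\le11M^2$. □

THEOREM 6.3. *There is an absolute constant $c>0$ such that the following holds for every $n\ge2$, every choice of the parameters and of the rule for $t$, and every $L\ge\delta/c$. There is a problem in $\mathbb R^n$, satisfying **A1** and **A2**, on which PBDC with the full rule begins with at least*
$$(cL/\delta)^{n/2}$$
*consecutive null steps, in a main iteration with $\kappa\le2RL/(r\delta)$. In $\mathbb R^{n+1}$, the same number of null steps can occur at a starting point that violates (2).*

*Proof.* Put $c=c_0^2/32000$ and $M=\lfloor\sqrt{L/(2000\delta)}\rfloor$. Then $M^2\ge L/(8000\delta)$, so $(c_0M)^2\ge4cL/\delta\ge4$. Since $120\cdot11\sqrt2<2000$, Lemma 5.3 applies both to the chain of Lemma 6.2 and to its lift. The bound on $\kappa$ follows from (5) and $\omega\le2$. □

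COROLLARY 6.4. *Fix $m$, $r$ and $R$. Let $\mathcal N(n,K)$ be the largest number of null steps under the full rule in a main iteration with $\kappa\le K$, over all problems in $\mathbb R^n$ satisfying **A1** and **A2**. There are $c_1,c_2>0$, depending only on $m$, $r$ and $R$, such that*
$$(c_1K)^{n/2}\le\mathcal N(n,K)\le(c_2K)^{n/2}\qquad\text{for all } n\ge2\text{ and }K\ge1/c_1.$$

*Proof.* For the lower bound, apply Theorem 6.3 with $L=r\delta K/(2R)$ and take $c_1=cr/(2R)$. The upper bound is Theorem 4.2, whose leading factor can be absorbed into $c_2$ because $n\ge2$. □

### 6.2 Limited first bundle

When old cuts of $f_1$ are forgotten, the trial points can follow a closed chain indefinitely.

THEOREM 6.5. *Let $n\ge3$ and $1\le M_2\le M_1<\infty$. Suppose that one of the following conditions holds:*

*(a) $L\ge10\max\{6,M_1+1\}^2\,\delta$;*

*(b) $L\ge680\,\delta$ and $M_1<\frac12\exp((n-1)/32)$.*

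*Then, for any values of the other parameters, there is a problem in $\mathbb R^n$, satisfying **A1** and **A2**, on which PBDC with the oldest-first rule makes infinitely many null steps at its starting point. This point violates (2).*

*Proof.* We construct distinct unit vectors $z_1,\dots,z_T\in\mathbb R^{n-1}$, with $T>M_1$ and $T\ge3$, and affine functions $a_1,\dots,a_T$. Both sequences are continued periodically, and they will satisfy

$$a_k(z_k)=1,\quad a_k(z_{k+1})=0,\quad a_k(z_j)\le0\ \text{ if } z_j\ne z_k,\quad a_k(0)\le-1. \tag{9}$$

With $z_0=0$ and $a_0=0$, these data form a closed chain. It then suffices to apply Lemma 5.3 to its lift.

(a) Let $T=\max\{6,M_1+1\}$. Take the consecutive vertices of a regular $T$-gon on a unit circle centered at $0$, and let $\gamma=z_k^Tz_{k+1}\ge1/2$. The functions $a_k(z)=(z_k^Tz-\gamma)/(1-\gamma)$ satisfy (9). The polygon has perimeter at least $6$, so $1-\gamma=\frac12\|z_{k+1}-z_k\|^2\ge18/T^2$. The lift therefore has slope $S\le T^2/12$, and $120S\delta\le L$.

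(b) Extend an orthonormal basis of $\mathbb R^{n-1}$ to a maximal set of unit vectors with $|z_j^Tz_k|\le1/4$ for $j\ne k$. Maximality and Theorem 2.1 give $2T\exp(-(n-1)/32)\ge1$, so $T>M_1$. Condition (b) also forces $n\ge4$, and hence $T\ge3$.

With $\tau=z_k^Tz_{k+1}$, put

$$a_k(z)=\left(\frac{2-\tau}{1-\tau^2}\,z_k+\frac{1-2\tau}{1-\tau^2}\,z_{k+1}\right)^{T}z-1.$$

The two coefficients are positive, and their sum is $3/(1+\tau)\le4$. Thus (9) holds and $\|\nabla a_k\|\le4$. The lift has slope $4\sqrt2$, and $120\cdot4\sqrt2<680$. □

REMARK 6.6. For small $n$, the experiments in [5] use $\delta=0.005n$, $L_1=L_2=1000$ and bundle sizes $n+5$ and $3$. With these values and $L=1000$, condition (a) holds for $3\le n\le23$. The report does not specify which element of the first bundle is overwritten. Theorem 6.5 concerns the oldest-first rule, and we make no claim about other replacement rules or the distributed code.

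## 7 Conclusions

We have determined the worst-case number of null steps in a main iteration of PBDC. For fixed $m$, $r$ and $R$, $n\ge2$ and sufficiently large $\kappa$, it is $\kappa^{n/2}$ up to a factor $\exp(O(n))$. In terms of $L/\delta$ alone, our bounds place the exponent between $n/2$ and $n$. It equals $n/2$ among main iterations in which Step 6 reduces $\theta$ by at most a factor of two. With limited bundles and oldest-first overwriting, one aggregate cut does not ensure termination.

These are worst-case results. The examples depend on the parameters, and the constant in Theorem 6.3 is very small, so they do not conflict with the good numerical performance reported in [5]. Both effects come from renewing the model of $f_2$ at every null step. By Theorem 4.3, less frequent renewal together with the paired rule keeps the nonconvex model, works with bundles of fixed size, and needs only $O(\kappa^2\log\kappa)$ null steps in any dimension.
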